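# Scaling Laws for the Robust Instability Radius of Cyclic Networks with Time-Varying Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the robust instability radius of a ring of $n$ identical stable all-pole agents with unweighted multiplicative perturbations. For time-invariant perturbations, it is known that perturbing the agents differently gives no advantage. We show that this equivalence fails under time variation. If the peak gain per agent exceeds one, identical linear time-varying perturbations need a gain bounded away from zero to stabilize a long ring, whereas independent periodic perturbations of $L_2$ gain $O(1/\log n)$ suffice. Under a two-crossing condition on the agent, this order is optimal, even among continuous causal nonlinear perturbations. The condition holds for the usual gene regulatory model when its static gain exceeds one. For resonant agents, whose static gain is below one and whose peak gain is above one, the optimal order is $1/n$. The results hold for large $n$ and determine the radius up to constant factors.

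## I. Introduction

Rings of repressing genes oscillate when their equilibrium is unstable [1]. The robust instability radius (RIR) measures how reliable this instability is. It is the infimum of the gains of stable perturbations that stabilize the linearized network.

Hara, Hori, Iwasaki, Kao and Khong [2], continuing [3], [4], analyzed the RIR of rings under linear time-invariant (LTI) perturbations. Their key step is a homogeneous equivalence: the perturbations of the individual agents can be replaced by a common one without changing the radius. This gives a lower bound $\varrho_+$ that does not decay as the ring grows, and they identify agents for which it is exact.

The equivalence uses the fact that only the product of the perturbations enters the characteristic equation. Time-varying operators do not commute, so that argument no longer applies. We therefore ask whether the equivalence survives time variation, and how much margin a long ring retains.

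Existing criteria leave this open. Small-gain instability theorems cover time-varying and nonlinear perturbations [5], [6], but on a ring they certify only $O(1/n)$, even with scalings and exponential weights (Remark 1). For robust *stability*, the scaled small-gain test is exact against structured time-varying uncertainty [7], [8], which might suggest that $1/n$ is the answer. Periodic controllers are known to outperform LTI ones [9], and switching the coupling can stabilize a network [10]. These results do not give the least gain required of each agent.

The contributions of this paper are the following, for all-pole agents and large $n$.

- Independent periodic perturbations of gain $O(1/\log n)$ stabilize the ring. Identical linear time-varying perturbations still obey the bound $\varrho_+$.
- Under a two-crossing condition (Assumption 2), no continuous causal diagonal perturbation of gain $c/\log n$ stabilizes the ring. The condition covers the sector class of agents in [2].
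- If the static gain per agent is below one and the peak gain is above one, the radius has order $1/n$.

Section II formulates the problem. Section III reduces stabilization to transitions between modes. Section IV proves the logarithmic law, and Section V treats resonant agents. Section VI applies the results to a genetic network, and Section VII concludes. Two technical lemmas are proved in the appendix.

### Notation

We write $j=\sqrt{-1}$ and $D=d/dt$. OLHP, ORHP and CRHP denote the open left, open right and closed right half planes. The $L_2[0,\infty)$ norm is $\|\cdot\|$, and $\|y\|_{[t]}$ is the $L_2$ norm on $[t-1,t]$.

We fix a smooth step $f$ with $f=0$ on $(-\infty,0]$, $f=1$ on $[1,\infty)$, and $f'>0$ on $(0,1)$. Unless stated otherwise, positive constants $c,C$ and the constants in $O(\cdot)$ depend only on the polynomial $p$ introduced below. Throughout, $n$ is sufficiently large in terms of $p$.

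## II. Problem Formulation

### A. Uncertain Ring

Consider the ring of [2], with agents $h(1+\delta_i)$ and link gains $-\mu_i$. The product $\mu_1\cdots\mu_n$ equals $\mu^n$, where $\mu>0$ is independent of $n$. The following is a standing assumption.

**[Assumption 1]** $p:=1/(\mu h)$ is a real Hurwitz polynomial of degree $m\ge1$ with $p(0)>0$.

After each signal is rescaled by a nonzero constant, the ring becomes
$$
p(D)z_{i+1}=z_i+w_i+d_i,\qquad w_i=\delta_i(z_i),\qquad i=0,\dots,n-1. \tag{1}
$$
Here $d$ is an external input. Signals are extended in $i$ by $z_{i+n}=\varsigma z_i$, where $\varsigma=(-1)^n$. The state consists of the $nm$ numbers $D^kz_i$ with $k<m$.

Each $\delta_i$ is a continuous causal operator on real $L_2[0,\infty)$. The gain of $\Delta=\operatorname{diag}(\delta_i)$ is the least $r$ such that $\|\delta_i(y)\|\le r\|y\|$ for all $i$ and $y$. By causality, $\delta_i$ acts on locally square-integrable signals, and
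$$
\int_0^t w_i^2\le r^2\int_0^t z_i^2\qquad\text{for all } i \text{ and } t\ge0. \tag{2}
$$

**Definition 1.** $\Delta$ *stabilizes* the ring if, from zero initial state, (1) has a solution for each $d\in L_2$, and $\|z\|$ is bounded by a fixed multiple of $\|d\|$ for all solutions.

For linear $\Delta$, solutions exist and are unique, by contraction in an exponentially weighted norm. Definition 1 is then the usual internal stability.

We consider the infimum of the gain of a stabilizing $\Delta$ in five classes.

| | identical $\delta_i$ | independent $\delta_i$ |
|---|---|---|
| rational LTI | $\rho_h$ | $\rho_*$ |
| linear time-varying | $\rho_h^{\rm tv}$ | $\rho_*^{\rm tv}$ |
| possibly nonlinear | | $\rho_*^{\rm nl}$ |

Clearly $\rho_*^{\rm nl}\le\rho_*^{\rm tv}\le\rho_h^{\rm tv}\le\rho_h$. The *poles* of the nominal ring are the roots of $p(s)^n=\varsigma$. For a nominally unstable ring, [2, Theorem 2] states that
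$$
\rho_*=\rho_h\ge\varrho_+:=\max_{s\ \text{ORHP pole}}\ \inf_{\omega\in\mathbb R}|p(j\omega)-p(s)|.
$$

### B. Location of the Poles

Fix $\gamma>0$ such that all roots of $p$ have real part less than $-2\gamma$. On $\Re s>-2\gamma$, let $\ell=\log p$ be the branch that is real on the real axis. The partial fraction expansion of $p'/p$ gives $\Re\ell'>0$. Hence the poles in this half plane are simple, and $|p|$ increases strictly along horizontal lines.

It follows that the part of the compact set
$$
\Gamma=\{s:\ \Re s\ge-\gamma,\ |p(s)|=1\}
$$
in $\Re s>-\gamma$ consists of smooth arcs. Each arc is a graph over the imaginary axis, has bounded second derivative, and has both ends on $\Re s=-\gamma$. With $\kappa=\Im\ell$ as parameter,
$$
\frac{ds}{d\kappa}=\frac{j}{\ell'(s)},\qquad c\le\frac{d\,\Im s}{d\kappa}\le C. \tag{3}
$$

The poles on an arc are the points with $e^{jn\kappa}=\varsigma$. Thus every CRHP pole $s$ has a *successor* $s'$ on its arc, with $\ell(s')=\ell(s)+2\pi j/n$. Taking successors repeatedly leads to an OLHP pole. A CRHP pole with $\Im s>0$ satisfies $\Im s\ge c/n$, because $\Im\ell(s)$ is a positive multiple of $\pi/n$.

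### C. Homogeneous Perturbations

The classical small-gain instability argument, applied to one spatial Fourier component, gives the following.

**Proposition 1.** If the nominal ring has an ORHP pole, then $\rho_h^{\rm tv}\ge\varrho_+$. If $\min_\omega|p(j\omega)|<1$, then $\liminf_{n\to\infty}\varrho_+>0$.

*Proof.* Let $s$ attain the maximum defining $\varrho_+$, and put $\lambda=p(s)$. Suppose that a linear $\delta I$ of gain $r<\varrho_+$ stabilizes the ring. On complex $L_2[0,\infty)$ define
$$
M_\theta=I-\lambda p^{-1}(I+\theta\delta),\qquad 0\le\theta\le1.
$$
For signals proportional to $\lambda^{-i}$, (1) reduces to $M_1y=\lambda p^{-1}d$. Given $e\in L_2$, the choice $d=(I+\delta)e$ yields $M_1(y+e)=e$. So $M_1$ is onto.

On the imaginary axis,
$$
\frac{p}{p-\lambda}\,\widehat{M_\theta y}=\hat y-\frac{\theta\lambda}{p-\lambda}\,\widehat{\delta y}.
$$
Since $r<\varrho_+$, the operators $M_\theta$ are uniformly bounded below. By the method of continuity, $M_0$ is onto. This is impossible, since all Laplace transforms in its range vanish at $s$.

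If $\min|p(j\omega)|<1$, then $\Gamma$ contains an ORHP arc. The curve $p(j\mathbb R)$ meets the unit circle in finitely many points, so some point of the arc is mapped outside $p(j\mathbb R)$. By (3), poles approach this point as $n\to\infty$. ∎

## III. Mode Transitions and Stabilizability

Any smooth real family $z_i$ with $z_{i+n}=\varsigma z_i$ is a *trajectory*. Its *residual* is $w_i:=p(D)z_{i+1}-z_i$.

**Definition 2.** A trajectory on $[t_0,t_1]$ is *$r$-admissible* if it satisfies (2) there, with the integrals starting at $t_0$. A *mode* of a pole $s$ is a nonzero trajectory $\Re(\alpha e^{st}p(s)^{-i})$. An *$r$-transition* from $s$ to $s'$ is an $r$-admissible trajectory that starts at a state of a mode of $s$ and ends at a state of a mode of $s'$.

Admissibility is preserved by time shifts, real scaling and concatenation at matching states. Any mode of $s$ eventually passes through a real multiple of any prescribed state of a mode of $s$. Transitions can therefore be chained.

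By Fubini's theorem, a trajectory is $r$-admissible if $w=0$ on $[t_0,t_0+1]$ and afterwards
$$
|w_i(t)|\le r\|z_i\|_{[t]}. \tag{4}
$$
To verify (4) we use the following consequence of compactness.

**(F)** For solutions $y$ of a monic linear differential equation of fixed order with constant coefficients in a bounded set, each fixed derivative of $y$ is bounded on $[t-1,t]$ by a constant times $\|y\|_{[t]}$.

**Lemma 1.** Let $r>0$. Suppose that from every CRHP pole with $\Im s\ge0$, a finite chain of $r$-transitions leads to an OLHP pole. Then a periodic linear diagonal $\Delta$ of gain at most $2r$ stabilizes the ring.

The proof is in Appendix A.

## IV. Cyclic Network: The Logarithmic Law

### A. Objective and Outline

To pass from a pole to its successor, a wave must gain one turn of phase around the ring. The agent that inserts this turn needs an output comparable to its current input. Inequality (2) permits this if the input of that agent was much larger in the past.

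We therefore make the wave decay in a small region of the $(i,t)$ plane. The change of growth rate is spread over about $\log n$ length scales, at a cost of $O(1/\log n)$ on each. Logarithmic profiles of this kind accelerate minimizers under a bounded potential in [11]. Passing through a succession of modes with a small residual is familiar from counterexamples in unique continuation [12].

For the converse, we construct a growing solution in exponential form, as in the similarity principle for generalized analytic functions [13]. The gradient of its exponent has bounded mean oscillation (BMO) of order $r$. The local growth rate can then change by only $O(r\log n)$.

### B. Transition to the Next Pole

**Proposition 2.** From every pole $s=\sigma+j\omega$ with $\sigma,\omega\ge0$, there is a $(C/\log n)$-transition to its successor $s'$.

*Proof.* Put $\epsilon=1/\log n$, $\Lambda=n^{0.7}$ and $T=n\ell'(\sigma)$.

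*Step 1: Construction.* We work on the strip $0\le x\le n$, $t\in\mathbb R$. Let $y=x$ for $x\le n/2$ and $y=x-n$ otherwise, and let $R=(y^2+t^2)^{1/2}$. Define
$$
\Sigma=-\gamma+(\sigma+\gamma)f(10\epsilon\log R-8),\qquad S=\Sigma+j\omega .
$$
Then $\Sigma=-\gamma$ for $R\le n^{0.8}$, and $\Sigma=\sigma$ for $R\ge n^{0.9}$. Consequently
$$
\Psi^0=St-\ell(s)x-(\ell(S)-\ell(s))y,\qquad
u=t-\ell'(\sigma)x-(\ell'(\Sigma)-\ell'(\sigma))y
$$
are smooth on the strip. The extra turn of phase will travel along the level lines of $u$. Let
$$
F(u)=2\pi\sum_{k\ge0}f\Big(\frac{u-kT}{\Lambda}\Big),\qquad \chi=f(t/n^2-1),\qquad \zeta=s'-s-\frac{2\pi j}{T}.
$$
We have $|F(u)-2\pi u/T|\le2\pi$ for $u\ge0$. Integrating (3) gives
$$
|\zeta|\le C(\omega+1/n)/n. \tag{5}
$$
Finally, set
$$
\vartheta=(1-\chi)F(u)+2\pi\chi u/T,\qquad \Psi=\Psi^0+j\vartheta+\chi\zeta t,
$$
and define $z_i=\Re e^{\Psi(i,t)}$ for $1\le i\le n$.

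For $t\le-n$ we have $\Psi=st-\ell(s)x$. For $t\ge2n^2$ we have $\Psi=s't-\ell(s')x$. So $z$ joins the required modes. Since $F(t)-F(t-T)=2\pi f(t/\Lambda)$,
$$
z_0=\varsigma z_n=\Re\, e^{\Psi(0,t)-2\pi jf(t/\Lambda)}. \tag{6}
$$
Thus $z_0=\Re e^{\Psi(0,t)}$ except when $0<t<\Lambda$.

*Step 2: Derivatives.* Put
$$
b=(1-\chi)F'(u)+2\pi\chi/T,\qquad \Omega=\omega+b+1/n,\qquad a=S+jb .
$$
Then $0\le b\le Cn^{-0.7}$. Call a quantity *small* if it is $O(\epsilon)$ and its imaginary part is $O(\epsilon\Omega)$.

Derivatives of $\Sigma$ of order $k\ge1$ are $O(\epsilon R^{-k})$ and vanish for $R\le n^{0.8}$. Also $\Im\ell^{(k)}(S)=O(\omega)$. With $\nabla=(\partial_x,\partial_t)$,
$$
\nabla\Psi^0=(-\ell(S),S)+(t-\ell'(S)y)\nabla\Sigma .
$$
The last term is small, and so are the higher derivatives of $\Psi^0$.

Likewise $\nabla u=(-\ell'(\Sigma),1)+O(\epsilon)$, and the higher derivatives of $u$ are $O(n^{-0.8})$. Therefore
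$$
\nabla\vartheta=b\,(-\ell'(\Sigma),1)+O(\epsilon b+n^{-2}).
$$
The higher derivatives of $\vartheta$ are $O(n^{-1.4})$, as is $\nabla b$. In particular, $\Omega$ changes by at most a factor of two over a unit distance.

By (5), the derivatives of $\chi\zeta t$ are small. Moreover, $\ell(a)=\ell(S)+jb\,\ell'(\Sigma)+O(b\Omega)$. Combining these estimates,
$$
\Psi_t-a,\quad \Psi_x+\ell(a),\quad\text{and the derivatives of }\Psi\text{ of orders }2,\dots,m+1\text{ are small.} \tag{7}
$$

*Step 3: The residual.* Let $Q$ be the real polynomial defined by $e^{-\Psi}p(D)e^\Psi=Q(D\Psi,\dots,D^m\Psi)$. It satisfies $Q(a,0,\dots,0)=p(a)$. By (7) and Taylor's formula,
$$
V:=e^{-\Psi(i,t)}p(D)e^{\Psi(i+1,t)}-1=\frac{e^{\xi_0}Q(a+\xi_1,\xi_2,\dots,\xi_m)}{p(a)}-1,
$$
where $a=a(i,t)$ and $\xi_0,\dots,\xi_m$ are small.

The right side has the form $\sum_k\xi_kH_k(a,\xi)$, where each $H_k$ is holomorphic and is real for real arguments. The arguments are bounded, satisfy $\Re a\ge-\gamma$, and have imaginary parts $O(\Omega)$. Hence $\Im H_k=O(\Omega)$, and $V$ is small. Writing $\Psi=A+j\Theta$, we obtain
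$$
\big|p(D)\Re e^{\Psi(i+1,t)}-\Re e^{\Psi(i,t)}\big|\le C\epsilon\, e^{A}(|\cos\Theta|+\Omega), \tag{8}
$$
where the right side is evaluated at $(i,t)$.

*Step 4: The available energy.* We first claim that
$$
|\cos\Theta|+\omega+b\ge c/n. \tag{9}
$$
If $\omega>0$, then $\omega\ge c/n$. Suppose $\omega=0$. Where $\chi<1$, (5) gives $|\Theta-F(u)|\le C\chi$. Choose $\chi_0\in(0,1/2)$ with $C\chi_0\le1/4$.

If $\chi\ge\chi_0$, then $b\ge c/n$. If $\chi<\chi_0$ and $|\cos\Theta|\le1/4$, then $|\cos F(u)|\le1/2$. In that case $F(u)$ is bounded away from $2\pi\mathbb Z$, so $F'(u)\ge c/\Lambda$. This proves (9).

By (7), $\Theta(i,t-v)=\Theta(i,t)-(\omega+b)v+O(\epsilon\Omega)$ for $0\le v\le1$. For bounded $\beta\ge0$, fact (F) gives
$$
\|\cos(\alpha-\beta v)\|_{L_2(0,1)}\ge c(|\cos\alpha|+\beta|\sin\alpha|)\ge c(|\cos\alpha|+\beta).
$$
By (9), the error $O(\epsilon\Omega)$ can be absorbed for large $n$. Since $A_t$ is bounded,
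$$
\|\Re e^{\Psi(i,\cdot)}\|_{[t]}\ge c\,e^{A}(|\cos\Theta|+\Omega). \tag{10}
$$

By (6), (8) and (10), condition (4) holds with $r=C\epsilon$, except possibly for $i=0$ and $0\le t\le\Lambda+1$. Now $A(0,t)=-\gamma t$ for $|t|\le n^{0.8}$. Therefore
$$
\int_0^{\Lambda+1}w_0^2\le C,\qquad \int_{-\Lambda-1}^{-\Lambda}z_0^2\ge c\,n^{-2}e^{2\gamma\Lambda}.
$$
For large $n$, the first integral is at most $\epsilon^2$ times the second. The trajectory is thus $C\epsilon$-admissible on $[-n-1,2n^2]$. ∎

### C. Persistence of a Growing Wave

The lower bound uses the following two-crossing condition.

**[Assumption 2]** For some $\sigma_1>0$, the polynomial $\omega\mapsto|p(\sigma_1+j\omega)|^2-1$ has exactly two real zeros, and both are simple.

The condition is open in $\sigma_1$. We can therefore fix a compact arc $\Gamma_0\subset\Gamma$ in the open first quadrant such that it holds for $\sigma_1=\Re s$ whenever $s\in\Gamma_0$. We shrink the arc so that $p\ne\pm1$ on it. For large $n$, it contains a pole $s=\sigma+j\omega$. All estimates below are uniform on $\Gamma_0$.

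With $\tau=\pi/(2\omega)$ and $P(\lambda)=p(s+\lambda)/p(s)$, define
$$
\begin{aligned}
(\mathcal L\psi)_i&=P(D)\psi_i-\psi_{i-1},\\
(\Xi\psi)_i&=(\psi_{i-1}-\psi_i,\ D\psi_i,\dots,D^m\psi_i),\\
(KU)_i(t)&=\tfrac14\big(2U_i(t)+U_i(t+\tau)+U_i(t-\tau)\big).
\end{aligned}
$$
The filter $K$ removes a resonance caused by the conjugate pole $\bar s$.

Equip $\mathbb Z\times\mathbb R$ with counting measure times Lebesgue measure. A *box* of radius $R\ge1$ is a set $B=\{|i-i_0|\le R,\ |t-t_0|\le R\}$. Let $U_B$ and $\|U\|_B$ be the mean and the root mean square of $U$ on $B$. Put
$$
\|U\|_{\rm u}=\sup_{B\text{ of radius }1}\|U\|_B,\qquad
\|U\|_*=\sup_B\|U-U_B\|_B,\qquad
\|U\|_\sharp=\|U\|_{\rm u}+(\log n)\|U\|_* .
$$
Note that $\|U\|_*\le C\|U\|_{\rm u}$.

**Lemma 2.** Under Assumption 2, let $U$ be $n$-periodic in $i$ with $\|U\|_{\rm u}<\infty$. There is an $n$-periodic $\psi=\mathcal TU$, with components in $H^m_{\rm loc}(\mathbb R)$, such that
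$$
\mathcal L\psi=KU,\qquad \psi_0(0)=0,\qquad \|\Xi\psi\|_\sharp\le C\|U\|_\sharp .
$$
The map $U\mapsto\Xi\mathcal TU$ is convolution with a finite measure on $(\mathbb Z/n\mathbb Z)\times\mathbb R$.

The proof is in Appendix B.

**Proposition 3.** Under Assumption 2, for every $\Delta$ of gain $r\le c/\log n$, there is an input $d\in L_2$ supported in $[0,1]$ for which (1) has a solution $z\notin L_2$ with zero initial state.

*Proof.* For a small $\eta>0$, let $\mathcal X$ be the set of complex $n$-periodic $\psi$ with components in $H^m_{\rm loc}$, $\psi_0(0)=0$ and $\|\Xi\psi\|_\sharp\le\eta$. This set is convex. By Sobolev embedding and weak lower semicontinuity, it is compact in $C^{m-1}_{\rm loc}$.

For $\psi\in\mathcal X$ put $Z_i=\exp(st-\ell(s)i+\psi_i)$. Expanding the derivatives gives
$$
p(D)Z_i-Z_{i-1}=p(s)Z_i\,(\mathcal L\psi-N)_i . \tag{11}
$$
Here $N_i$ is an entire function of the first $m$ entries of $(\Xi\psi)_i$, and this function vanishes to second order at zero. These entries are pointwise $O(\eta)$ by Sobolev embedding. On their range, the function has Lipschitz constant $O(\eta)$. Hence
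$$
\|N\|_\sharp\le C\eta^2 . \tag{12}
$$
The bound on $D\psi$ also gives
$$
|\psi_i(t)-\psi_i(t')|\le C\eta(1+|t-t'|). \tag{13}
$$

Set $z_i=f(t)\Re Z_i$ and $w=\Delta(z)$, with $w=0$ for $t<0$. Define
$$
E_i=p(s)Z_i/|Z_i|,\qquad v_i=w_{i-1}/|Z_i| .
$$
For small $\eta$, (13) yields $|Z_{i-1}(t')|\le Ce^{-\sigma(t-t')/2}|Z_i(t)|$ for $t'\le t+1$. It then follows from (2) that $\|v\|_{\rm u}\le Cr$.

We next find a real $q$ such that $U=N+\bar Eq$ satisfies
$$
\Re\big[E\,(KU-N)\big]=v . \tag{14}
$$
Written out, this equation is
$$
\tfrac12q(t)+\tfrac14\sum_\pm\Re\big[E(t)\overline{E(t\pm\tau)}\big]\,q(t\pm\tau)=v-\Re\big[E\,(KN-N)\big].
$$
Since $\omega\tau=\pi/2$, the coefficients in the sum are $O(\eta)$ by (13). A Neumann series gives a unique solution with finite $\|q\|_{\rm u}$.

The operator $K-I$ annihilates constants and uses only bounded shifts, so $\|KN-N\|_{\rm u}\le C\|N\|_*$. Hence $\|q\|_{\rm u}\le C(r+\|N\|_*)$. The functions $E$, $v$ and $q$ are all multiplied by $\varsigma$ under $i\mapsto i+n$, so $U$ is periodic. Lemma 2 and (12) now give
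$$
\|\Xi\mathcal TU\|_\sharp\le C\big(\|N\|_\sharp+(\log n)\|q\|_{\rm u}\big)\le C(\eta^2+r\log n).
$$
Choose $\eta$ small, and then $c$ small. Then $\psi\mapsto\mathcal TU$ maps $\mathcal X$ into itself.

This map is continuous. Indeed, when $\psi$ converges in $\mathcal X$, the functions $E$ and $N$ converge locally uniformly. The function $v$ converges in $L_{2,\rm loc}$, by continuity and causality of $\Delta$. The Neumann series converges uniformly in $\psi$, so $U$ converges in $L_{2,\rm loc}$ with $\|U\|_{\rm u}$ bounded. Convolution with a finite measure preserves such convergence, so $\mathcal TU$ converges in $H^m_{\rm loc}$.

The Schauder–Tychonoff theorem gives a fixed point. There $\mathcal L\psi=KU$, and (11) and (14) imply
$$
p(D)\Re Z_i-\Re Z_{i-1}=w_{i-1}.
$$
So $z$ solves (1) with zero initial state and an input $d\in L_2$ supported in $[0,1]$. Finally, (13) gives
$$
z_0(t)^2+z_0(t+\tau)^2\ge c|Z_0(t)|^2\ge c\,e^{\sigma t},\qquad t\ge1.
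$$
Hence $z\notin L_2$. ∎

### D. Order of the RIR

**Theorem 1.** Under Assumption 1, for all sufficiently large $n$, a periodic linear diagonal perturbation of gain at most $C/\log n$ stabilizes the ring. If Assumption 2 also holds, then
$$
\frac{c}{\log n}\le\rho_*^{\rm nl}\le\rho_*^{\rm tv}\le\frac{C}{\log n},
\qquad\text{whereas}\qquad
\rho_*=\rho_h\ge\rho_h^{\rm tv}\ge c .
$$
Assumption 2 holds whenever $p(0)<1$ and either $m\le2$ or every root $\lambda$ of $p$ satisfies $|\Im\lambda|\le|\Re\lambda|$.

*Proof.* The upper bound follows from Proposition 2 and Lemma 1, and the lower bound from Proposition 3. Assumption 2 implies $\min|p(j\omega)|<1$, since $|p|$ increases along horizontal lines. So Proposition 1 applies.

For the last statement, choose $\sigma_1>0$ with $p(\sigma_1)<1$. As a polynomial in $\omega^2$, the function $|p(\sigma_1+j\omega)|^2-1$ has a negative constant term and a positive leading coefficient. In the first case its degree is at most two. In the second case all its other coefficients are nonnegative. In both cases it has exactly one positive root, and that root is simple. ∎

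**Remark 1.** Let $G$ be the nominal transfer matrix from $w+d$ to $z$. It is normal, and its eigenvalues have moduli $1/|p(s)-\lambda|$, where $\lambda^n=\varsigma$. Any vertical line in the CRHP with a pole to its right meets $\Gamma$. At the intersection, $G$ has a pole or has spectral radius at least $n/\pi$. A small-gain test on such a line therefore certifies a radius of at most $\pi/n$, whatever scaling is used. Under Assumption 2, these tests are conservative by a factor of at least $cn/\log n$.

## V. Resonant Agents

Assumption 2 cannot simply be omitted from Theorem 1. When a second frequency with nearly the same growth rate is available, a much smaller perturbation suffices.

**Theorem 2.** Suppose Assumption 1 holds and $p(0)>1>\min_\omega|p(j\omega)|$. Then, for all sufficiently large $n$,
$$
c/n\le\rho_*^{\rm nl}\le\rho_*^{\rm tv}\le C/n,
\qquad\text{whereas}\qquad \rho_*=\rho_h\ge\rho_h^{\rm tv}\ge c .
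$$

*Proof.* The last assertion follows from Proposition 1.

*Upper bound.* Decrease $\gamma$ so that $p(-\gamma)>1$. Then $\Gamma$ stays away from the real axis.

Let $s=\sigma+j\omega$ be a CRHP pole with $\omega>0$. Moving along its arc in both directions, let $s_-$ and $s_+$ be the first poles with real part less than $\sigma$. Put $W=|\Im(s_+-s_-)|$. The real part has a maximum on the arc between them, so its slope there is $O(W)$. Adjacent poles are $O(1/n)$ apart, so $0<\sigma-\Re s_\pm\le CW/n$. Choose $s'=\sigma'+j\omega'\in\{s_-,s_+\}$ with $|\omega'-\omega|\ge W/2$.

For large $T$, put $\chi=f(t/T)$ and $\beta(t)=(\sigma-\sigma')\int_0^t(1-f(v/T-2))\,dv$. Define
$$
z_i=\Re\big[(1-\chi)e^{st-\ell(s)i}+\chi e^{\beta+s't-\ell(s')i}\big].
$$
This is a mode of $s$ for $t\le0$ and a mode of $s'$ for $t\ge3T$. Let $a(t)=e^{\beta+\sigma't}$, which equals $e^{\sigma t}$ for $t\le2T$. The residual satisfies $|w_i|\le C(W/n+1/T)a(t)$.

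On $[t-1,t]$, the function $z_i/a$ is within $O(1/T)$ of a function
$$
y(v)=\Re(\alpha e^{j\omega v}+\alpha'e^{j\omega'v}),\qquad |\alpha|+|\alpha'|=1.
$$
Apply $D^2+\omega'^2$ and $D^2+\omega^2$ to $y$, and use (F). This gives $\|y\|_{[t]}\ge c|\omega^2-\omega'^2|\ge cW$. Hence (4) holds with $r=C/n$ for large $T$.

Each such transition strictly decreases the real part of the pole, so Lemma 1 applies.

*Lower bound.* We use the orthogonality argument of [5] with an exponential weight. Let $\sigma_0=\max_\Gamma\Re s>0$, and take a pole $s_0$ with $\Re s_0>2\sigma_0/3$.

There are $nm$ poles, so some line $\Re s=\sigma\in[\sigma_0/4,\sigma_0/3]$ has distance at least $c/n$ from all of them. Since $p'\neq0$ in the CRHP, the inverse function theorem gives $|p(s)-\lambda|\ge c/n$ on this line whenever $\lambda^n=\varsigma$.

Suppose that $\Delta$ of gain $r$ stabilizes the ring. Let a tilde denote multiplication by $e^{-\sigma t}$. Integrating (2) against $e^{-2\sigma t}$ and using Plancherel's theorem gives
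$$
\|\tilde w\|\le r\|\tilde z\|\le Cnr\|\tilde w+\tilde d\| .
$$
Take Laplace transforms in (1) at $s_0$, multiply by $p(s_0)^i$, and sum over $i$. The terms in $z$ cancel. Thus $\tilde w+\tilde d$ is orthogonal to the signal $e_i=\Re(p(s_0)^ie^{-(s_0-\sigma)t})$.

Choose $d=e^{\sigma t}e$, which lies in $L_2$ because $\Re s_0>2\sigma$. Then $\|\tilde w\|^2=\|\tilde w+\tilde d\|^2+\|e\|^2$. This forces $Cnr>1$. ∎

## VI. A Biological Application

Consider the linearized genetic ring of [2] with unit uncertainty weight. Its parameters give
$$
p(s)\approx\frac{(s+5.1986)(s+0.4612)}{4.498},\qquad p(0)\approx0.533 .
$$
The LTI radii reported in [2] increase with the length of the ring, from $0.069$ for $n=3$ to $0.449$ for $n=15$.

Their limit is $1-p(0)\approx0.467$. Indeed, $\Re p(j\omega)\le p(0)$, and there are ORHP poles with $p(s)\to1$. Hence $\liminf\varrho_+\ge1-p(0)$. Conversely, a constant $\delta$ slightly below $p(0)-1$ makes the gain of every agent less than one. By Proposition 1, $\rho_h^{\rm tv}$ has the same limit.

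Theorem 1 applies because $m=2$ and $p(0)<1$. For independent time-varying perturbations, the radius therefore tends to zero at the rate $1/\log n$. This conclusion is asymptotic and concerns the linearized model. It gives no numerical bound for the short rings used in experiments.

## VII. Conclusion

The homogeneous equivalence for rings of all-pole agents fails under time-varying perturbations. The radius for independent perturbations has order $1/\log n$ under the two-crossing condition and order $1/n$ in the resonant case of Theorem 2. In both cases, it stays bounded away from zero if the perturbations are time-invariant, or if they are linear and identical. We have not determined the leading constants, or whether $\rho_*^{\rm tv}\log n$ converges under Assumption 2.

## Appendix

### A. Proof of Lemma 1

*Step 1: Every state can be steered to zero along an $r$-admissible trajectory.* In this step, constants may depend on $n$ and on the state. Let $z$ be the free response from a nonzero state. No component $z_i$ vanishes identically, since $z_{i-1}=p(D)z_i$ would then make all of them vanish.

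Suppose that $z$ decays. The residual of $(1-f(t-T))z$ is supported in $[T,T+1]$ and tends to zero as $T\to\infty$. For large $T$, this trajectory is $r$-admissible and ends at zero.

Otherwise, let $s$ be a rightmost pole occurring in $z$, with $\sigma=\Re s\ge0$ and $\Im s\ge0$. Write $z=z^1+z^2$, where $z^1$ is a mode of $s$ and $z^2$ involves only poles other than $s$ and $\bar s$. CRHP poles are simple, so $z^2$ and its derivatives are $O(e^{\sigma t})$. Consider the trajectory
$$
z^1+\big(1-f((t-1)/T)\big)z^2 .
$$
Its residual vanishes on $[0,1]$ and is $O(e^{\sigma t}/T)$ afterwards.

Linear independence of exponential polynomials gives $\|z_i^1+\beta z_i^2\|_{[t]}\ge ce^{\sigma t}$, uniformly in $t$ and in the constant $\beta$. Freezing the cutoff on $[t-1,t]$ introduces an error $O(e^{\sigma t}/T)$. So (4) holds for large $T$, and we reach a mode of $s$. The assumed chain of transitions then leads to the decaying case.

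*Step 2: An admissible trajectory is generated by a linear perturbation.* This is causal interpolation in the sense of Lance [14]. The following elementary version loses a factor of two.

Let the trajectory be defined on $[0,T]$, fix $i$, and put $e(t)=\int_0^tz_i^2$. If $e(T)=0$, take $\delta_i=0$. Otherwise let $t_0=T$, and for $k\ge1$ let $t_k$ be the first time at which $e=2^{-k}e(T)$. With $I_k=(t_{k+1},t_k]$, define
$$
\delta_iy=\sum_{k\ge0}\frac{\int_{I_{k+1}}yz_i}{\int_{I_{k+1}}z_i^2}\;w_i\mathbf 1_{I_k}.
$$
This operator is linear and causal. It maps $z_i$ to $w_i$, since $w_i$ vanishes before $\lim t_k$. Its squared norm is at most
$$
\sup_k\frac{\int_{I_k}w_i^2}{\int_{I_{k+1}}z_i^2}\le4r^2 .
$$

*Step 3: Periodic repetition.* By Steps 1 and 2, any given state is annihilated by the closed-loop transition matrix of some linear diagonal perturbation of gain at most $2r$ on a finite window. Having chosen such matrices $M_1,\dots,M_k$ with nonzero product, choose $M_{k+1}$ to annihilate a nonzero vector in the range of $M_k\cdots M_1$. The rank drops each time, so the product is zero after at most $nm$ steps.

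Run these perturbations in consecutive windows, each using only the input in its own window, and repeat periodically. The gain is at most $2r$. The state at the end of a period depends only on $d$ during that period. Hence $z$ in each period is a fixed bounded linear function of $d$ in that period and the preceding one. This proves stability. ∎

### B. Proof of Lemma 2

We use the following fact, which is a consequence of the Cauchy–Schwarz inequality. A trigonometric polynomial plus a function in $H^1(\mathbb R)$, or in $H^2(\mathbb T\times\mathbb R)$, is the Fourier transform of a finite measure. Here $\mathbb T=\mathbb R/2\pi\mathbb Z$.

*Step 1: The symbol.* On $e^{j(\theta i+\nu t)}$, the operator $\mathcal L$ acts as multiplication by
$$
L(\theta,\nu)=P(j\nu)-e^{-j\theta}.
$$
By the choice of $\Gamma_0$, its only zeros in $\mathbb T\times\mathbb R$ are $(0,0)$ and $(\theta_*,-2\omega)$, where $e^{j\theta_*}=p(s)^2\ne1$. Near either zero $(\theta_0,\nu_0)$,
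$$
|L|\ge\big||P(j\nu)|-1\big|\ge c|\nu-\nu_0|,\qquad |L|\ge c|\theta-\theta_0|-C|\nu-\nu_0| .
$$
So $|L|$ is at least a constant times the distance to that zero.

The symbol of $K$ is $\hat K(\nu)=\cos^2(\nu\tau/2)$, which has a double zero at $-2\omega$. Put
$$
M(\theta,\nu)=\big(e^{-j\theta}-1,\ j\nu,\dots,(j\nu)^m\big)\,\hat K(\nu)/L(\theta,\nu).
$$

*Step 2: Solvability.* Expand $U$ in the spatial frequencies $\theta\in(2\pi/n)\mathbb Z$. For $\theta\ne0$ in $\mathbb T$, the multiplier $\hat K/L(\theta,\cdot)$ defines the corresponding component of $\psi$. For $\theta=0$, the multiplier $j\nu\hat K/L(0,\cdot)$ defines its time derivative. Fix the constant of integration by $\psi_0(0)=0$.

These multipliers and all entries of $M(\theta,\cdot)$ are smooth, and they are transforms of finite measures by the fact above. Thus $\mathcal L\psi=KU$, and $\Xi\psi$ is obtained from $U$ by the multiplier $M$. The measure for $\theta=0$ has mass bounded uniformly on $\Gamma_0$. Hence the spatial average $\overline{\Xi\psi}=n^{-1}\sum_{i=0}^{n-1}(\Xi\psi)_i$ satisfies
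$$
\|\overline{\Xi\psi}\|_{\rm u}\le C\|U\|_{\rm u}. \tag{15}
$$

*Step 3: The BMO estimate.* We adapt the standard argument for singular integrals [15] to show that
$$
\|\Xi\psi\|_*\le C\|U\|_* . \tag{16}
$$
Using smooth cutoffs, write $M=M_0+M_1+M_2$. Here $M_0$ is supported near $(0,0)$, $M_1$ is supported near $(\theta_*,-2\omega)$, and $M_2$ vanishes near both points.

The symbol $M_2$ is a constant vector times $\hat K$, plus a function bounded in $H^2(\mathbb T\times\mathbb R)$. So it is the transform of a measure of mass $O(1)$.

Decompose $M_0$ and $M_1$ into smooth dyadic pieces at distance about $2^{-k}$ from the respective zero. Derivatives of order $l$ of the $k$th piece of $M_0$ are $O(2^{kl})$. Integration by parts bounds its kernel by
$$
C\,4^{-k}(1+2^{-k}|X|)^{-4}.
$$
The gradient of this kernel obeys the same bound with an extra factor $2^{-k}$. Summing over $k$, the kernel $g$ of $M_0$ satisfies $|\nabla g(X)|\le C(1+|X|)^{-3}$.

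For $M_1$, the double zero of $\hat K$ gives an extra factor $2^{-k}$ in the bound on the kernel itself. So the kernel of $M_1$ has $L_1$ norm $O(1)$ on $\mathbb Z\times\mathbb R$. Since $\|\cdot\|_*$ is translation invariant, the contributions of $M_1$ and $M_2$ satisfy (16).

Let $H$ be the contribution of $M_0$. For $Y=(Y_1,Y_2)\in\mathbb Z\times\mathbb R$, the kernel $g_Y=g(\cdot+Y)-g$ is integrable. Its transform $(e^{j(\theta Y_1+\nu Y_2)}-1)M_0$ is continuous, is bounded by $C$, and vanishes at the origin. Comparing spatial Fourier components gives, for any box $B$,
$$
H(\cdot+Y)-H=g_Y*(U-U_B).
$$
Let $B$ have radius $R$, let $|Y_1|,|Y_2|\le2R$, and split $U-U_B$ at the concentric box $8B$. By Plancherel's theorem, the inner part contributes at most $C\|U\|_*$ in the norm $\|\cdot\|_B$.

For the outer part, use $\|U-U_B\|_{2^kB}\le Ck\|U\|_*$. Its contribution on $B$ is at most
$$
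C\sum_{k\ge3}R\,(2^kR)^{-3}(2^kR)^2\,k\,\|U\|_*\le C\|U\|_* .
$$
Averaging over $Y$ gives $\|H-H_B\|_B\le C\|U\|_*$. This proves (16).

*Step 4: The logarithm.* The means of $\Xi\psi$ on concentric boxes whose radii differ by at most a factor of two differ by at most $C\|\Xi\psi\|_*$. Passing from radius $1$ to radius $n$ takes $O(\log n)$ such steps.

A box of radius $n$ contains a full spatial period occupying at least one third of its measure. The mean on that portion is $O(\|U\|_{\rm u})$ by (15), and it differs from the mean on the box by at most $C\|\Xi\psi\|_*$. Hence
$$
\|\Xi\psi\|_{\rm u}\le C\|U\|_{\rm u}+C(\log n)\|\Xi\psi\|_* .
$$
Together with (16), this proves the lemma. ∎
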